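# Minimax testing for circular convolution when the null density has a zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a circular random variable has a prescribed density, given observations blurred by an additive error. The minimax radius of testing is known for the uniform null, and the same radius is known to be an upper bound for other nulls. We show that this bound can be too large by a power of the sample size. If the error is uniform on an arc, a single zero of the null density accelerates the global $\mathscr L^2$-test, although the alternatives need not vanish anywhere. For Sobolev alternatives and a family of oscillating errors, we determine the exponent of the radius for every order of the zero. There are three regimes, with an elbow where the order of the zero equals the smoothness. For badly approximable arc lengths the bounds match up to constants, except on one critical line, where they differ by a logarithmic factor. For almost every arc length they match up to logarithms. The optimal test is a reweighted U-statistic, and its power comes from the nonnegativity of the alternative. The minimax risk for estimating the quadratic functional is not affected by the zero.

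*Keywords:* circular data, boxcar deconvolution, goodness-of-fit, nonnegativity, Diophantine approximation

## 1 Introduction

**The statistical model.** Let $X$ and $\varepsilon$ be independent random variables on the circle $\mathbb R/\mathbb Z$. The density $f$ of $X$ is unknown, and the density $\varphi$ of $\varepsilon$ is known. We observe $n\ge2$ independent copies $Y_1,\dots,Y_n$ of $X+\varepsilon$, whose density is the circular convolution $g=f\circledast\varphi$. We want to decide whether $f$ equals a given density $f_\circ$.

Schluttenhofer and Johannes (2020a) solve this problem for $f_\circ\equiv1$. They allow any bounded $\varphi$ with non-vanishing Fourier coefficients $\varphi_j$, and they do not require $|\varphi_j|$ to be monotone. Under mild conditions, their minimax radius for Sobolev smoothness $s$ is

$$\min_{k\in\mathbb N}\Big\{k^{-2s}\vee\frac1n\Big(\sum_{0<|j|\le k}|\varphi_j|^{-4}\Big)^{1/2}\Big\}.\tag{1.1}$$

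This is also the radius in the corresponding Gaussian sequence model, where the null can be subtracted from the data. The constraint $f\ge0$ is merely checked in the course of their lower bound. We ask whether this constraint changes the radius once the null touches zero, as the cardioid density $1-\cos(2\pi x)$ does.

It does so for one of the simplest errors, the uniform distribution on an arc of irrational length $\omega$. In that case $|\varphi_j|=|\sin(\pi j\omega)|/(\pi|j|\omega)$. Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. We work under the following assumptions, where $D\ge1$.

**(E)** The density $\varphi$ is bounded. For some irrational $\omega$, some $p>1/2$ and some integer $r\ge1$,
$$D^{-1}|j|^{-p}\langle j\omega\rangle^r\le|\varphi_j|\le D|j|^{-p}\langle j\omega\rangle^r,\qquad j\neq0 .$$

**(N)** For some $\beta\ge0$ and some finite set $Z$ containing $0$,
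$$D^{-1}\operatorname{dist}(x,Z)^\beta\le f_\circ(x)\le D\langle x\rangle^\beta\qquad\text{for all }x .$$

A sum of $r$ independent uniform errors satisfies (E) with $p=r$, and a further ordinary smooth summand increases $p$. In (N), the case $\beta=0$ means that $f_\circ$ is bounded away from zero and infinity. After a rotation, every real-analytic density satisfies (N), with $\beta$ the largest order of its zeros.

**Related literature.** The minimax theory of nonparametric testing goes back to Ingster (1993). Noisy observations are treated by Butucea (2007) on the line and by Lacour and Pham Ngoc (2014) on the sphere. The closest result to ours is Corollary 2.4 of Schluttenhofer and Johannes (2020b). It shows that (1.1) is an upper bound for general nulls, including all those considered here. The lower bounds of that paper concern the uniform null.

Johnstone and Raimondo (2004) identified the role of Diophantine approximation in periodic boxcar deconvolution. They estimate a signal in white noise, without a sign constraint. On the real line, zeros of the characteristic function of the error can be neutralised by support or tail conditions on the whole class of densities; see Groeneboom and Jongbloed (2003), Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021). We impose no such condition on the alternatives.

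Donoho et al. (1992) show that nonnegativity helps in the inversion of signals that vanish almost everywhere. Our nulls vanish only at finitely many points. Radii of testing that depend on the null appear, for other reasons, in Balakrishnan and Wasserman (2019) and Wei and Wainwright (2020).

**The testing task.** Let $\|\cdot\|$ be the norm of $\mathscr L^2(\mathbb R/\mathbb Z)$ and let $\mathcal D$ be the set of densities in this space. We write $e_j(x)=e^{2\pi ijx}$, and $u_j=\int u\,\overline{e_j}$ for the Fourier coefficients of $u$. Throughout, $h:=f-f_\circ$ and $g_\circ:=f_\circ\circledast\varphi$. For $s,R>0$ the regularity class is
$$\mathcal E:=\Big\{f\in\mathcal D:\ \sum_{j}|j|^{2s}|h_j|^2\le R^2\Big\}.$$
The risk of a test $\Delta$ and the minimax risk at separation $\rho$ are
$$\mathcal R(\Delta\mid\mathcal E,\rho):=\mathbb P_{f_\circ}(\Delta=1)+\sup_{f\in\mathcal E,\ \|h\|\ge\rho}\mathbb P_f(\Delta=0),\qquad\mathcal R(\mathcal E,\rho):=\inf_\Delta\mathcal R(\Delta\mid\mathcal E,\rho).$$
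We call $\rho^2$ the *minimax radius of testing* if, for each $\alpha\in(0,1)$ and uniformly in $n$, the risk $\mathcal R(\mathcal E,A\rho)$ is at most $\alpha$ for large $A$ and at least $1-\alpha$ for small $A$.

The notation $\lesssim$, $\sim$ and the letter $C$ refer to constants that may depend on $s,R,p,r,\beta,D,Z$ and $\|\varphi\|_\infty$. The arithmetic of $\omega$ enters only through
$$b=b_n:=\min_{1\le j\le n}j\langle j\omega\rangle\in(0,1/2].$$
The number $\omega$ is *badly approximable* if $\inf_nb_n>0$. Every quadratic irrational has this property.

**Methodology.** Let $w_j=w_{-j}\ge0$, $0<|j|\le n$, be weights, not all zero. The functional $Q(h):=\sum_{0<|j|\le n}w_j|h_j|^2$ has the unbiased estimator
$$\widehat Q:=\frac1{n(n-1)}\sum_{l\ne l'}\ \sum_{0<|j|\le n}\frac{w_j}{|\varphi_j|^2}\big(e_j(-Y_l)-g_{\circ j}\big)\overline{\big(e_j(-Y_{l'})-g_{\circ j}\big)} .$$
We use the test
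$$\Delta_\alpha:=\mathbb 1\{\widehat Q\ge C_\alpha\nu\},\qquad\nu:=\frac1n\Big(\sum_{0<|j|\le n}\frac{w_j^2}{|\varphi_j|^4}\Big)^{1/2},\qquad C_\alpha:=\frac{32\|\varphi\|_\infty}{\alpha}.\tag{1.2}$$

The cut-off weights $w_j=\mathbb 1\{|j|\le k\}$ lead to (1.1). Our weights give little mass to those high frequencies at which $\langle j\omega\rangle$ is very small. The reason is as follows. A perturbation made of such frequencies is almost invariant under rotation by $\omega$. The rotation carries its oscillations to the zero of $f_\circ$, where they would make $f$ negative. Hence an admissible perturbation must also have energy at frequencies that are easier to observe.

**Minimax results.** Put $\beta_c:=(4r-1)/(8p-2)$ and
$$\rho_\star^2:=\begin{cases}n^{-\frac{s}{s+p+r}},&\beta\le s,\\[1ex] n^{-\frac{4s}{4s+4p+1+(4r-1)s/\beta}},&\beta>s\vee\beta_c,\\[1ex] n^{-\frac{s(2\beta+1)}{(2s+1)(\beta+p+r)}},&s<\beta\le\beta_c .\end{cases}\tag{1.3}$$
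Let $\ell_n:=\log n$ in the critical case $s<\beta=\beta_c$, and $\ell_n:=1$ otherwise. Theorems 2.5 and 3.2 state that, for all $n\ge2$ and $\alpha\in(0,1)$,
$$\mathcal R\big(\Delta_\alpha\mid\mathcal E,\ \overline A_\alpha\,\ell_n\,b_n^{-r}\rho_\star\big)\le\alpha\qquad\text{and}\qquad\mathcal R\big(\mathcal E,\ \underline A_\alpha\,b_n^{s+1/2}\rho_\star\big)\ge1-\alpha ,$$
with constants $\overline A_\alpha,\underline A_\alpha>0$ independent of $n$.

For badly approximable $\omega$, therefore, **$\rho_\star^2$ is the minimax radius of testing** outside the critical case. In the critical case a logarithmic gap remains, which we do not close. For almost every $\omega$, the Borel–Cantelli lemma gives $b_n\ge c(\omega)(\log n)^{-2}$, so (1.3) is the radius up to logarithms. By Roth's theorem, the exponent in (1.3) is also correct for every algebraic irrational.

For badly approximable $\omega$, the first line of (1.3) is the order of (1.1), by Lemma A.1(c),(d). The other two lines are smaller by a power of $n$. So (1.1) is sharp exactly when $\beta\le s$. In particular the radius has an elbow at $s=\beta$, which does not occur in uniformity testing.

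**Outline of the paper.** Section 2 constructs the weights and proves the upper bound. Section 3 proves the lower bound. Section 4 shows that the zero does not help in estimating $\|f-f_\circ\|^2$. Auxiliary lemmas and calculations are collected in the appendix.

## 2 Upper bound for the radius of testing

We begin with the standard analysis of the test (1.2) for arbitrary weights.

**Proposition 2.1 (Error probabilities of the weighted test).** *Let $c_\varphi:=\|\varphi\|_\infty$. For every $f\in\mathcal D$,*
$$\operatorname{var}_f(\widehat Q)\le\frac{4c_\varphi}n\sum_{0<|j|\le n}\frac{w_j^2|h_j|^2}{|\varphi_j|^2}+4c_\varphi^2\nu^2\le4c_\varphi\nu\,Q(h)+4c_\varphi^2\nu^2.\tag{2.1}$$
*Moreover $\mathbb P_{f_\circ}(\Delta_\alpha=1)\le\alpha/2$, and $\mathbb P_f(\Delta_\alpha=0)\le\alpha/2$ whenever $Q(h)\ge2C_\alpha\nu$.*

*Proof of Proposition 2.1.* The statistic $\widehat Q$ is a U-statistic with a real symmetric kernel. Hoeffding's decomposition gives
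$$\operatorname{var}_f(\widehat Q)=\frac4n\operatorname{var}_f\Big(\sum_j\frac{w_j\overline{h_j}}{\varphi_j}e_j(-Y_1)\Big)+\frac2{n(n-1)}\mathbb E_f\,\Psi(Y_1,Y_2)^2,$$
where $\Psi$ is the canonical part of $\sum_jw_j|\varphi_j|^{-2}e_j(y_2-y_1)$. Taking the canonical part is an orthogonal projection, and $g\le c_\varphi$. Parseval's identity thus yields the first inequality in (2.1). The second follows from $w_j|\varphi_j|^{-2}\le n\nu$.

By Chebyshev's inequality, the type I error probability is at most $4c_\varphi^2/C_\alpha^2\le\alpha/2$. If $Q(h)\ge2C_\alpha\nu$, the type II error probability is at most
$$\frac{4\operatorname{var}_f(\widehat Q)}{Q(h)^2}\le\frac{8c_\varphi}{C_\alpha}+\frac{4c_\varphi^2}{C_\alpha^2}\le\frac\alpha2.\qquad\square$$

It remains to find weights with small $\nu$ such that $Q(h)$ controls $\|h\|^2$ whenever $f_\circ+h\ge0$. For real $\kappa\ge1$ define the norm
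$$\|u\|_\kappa^2:=\tanh\Big(\frac1{2\kappa}\Big)\sum_{j\in\mathbb Z}e^{-|j|/\kappa}|u_j|^2,\qquad\text{where}\quad\frac1{4\kappa}\le\tanh\Big(\frac1{2\kappa}\Big)\le\frac1{2\kappa}.$$
Nonnegativity is used only through the next lemma. It is a form of Harnack's inequality; see Montgomery (1994) for related bounds on Fourier coefficients of positive measures. We shall iterate it, so it matters that no constant is lost.

**Lemma 2.2 (Monotonicity).** *If $u\in\mathscr L^2$ is nonnegative, then $\|u\|_{2\kappa}\le\|u\|_\kappa$.*

*Proof of Lemma 2.2.* Summing the Poisson kernel gives
$$\|u\|_\kappa^2=\iint\frac{u(x)u(y)}{1+\sin^2(\pi(x-y))/\sinh^2(1/(2\kappa))}\,dx\,dy .$$
The integrand is non-increasing in $\kappa$. $\square$

Next we construct a window around the zero. Fix a real Schwartz function $\phi\not\equiv0$ on $\mathbb R$ whose Fourier transform $\int\phi(x)e^{-2\pi i\xi x}dx$ vanishes for $|\xi|\ge1/4$. For $L\ge1$ put
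$$\widetilde P_L(x):=\sum_{l\in\mathbb Z}\phi^2(L(x+l)),\qquad P_L:=\widetilde P_L/\|\widetilde P_L\| .$$
We have $\|\widetilde P_L\|^2\ge L^{-1}\int\phi^4$ and $\widetilde P_L(x)\lesssim(1+L\langle x\rangle)^{-\beta-2}$. Together with (N), this gives
$$P_L\ge0,\qquad\|P_L\|=1,\qquad(P_L)_j=0\ \text{ for }|j|\ge L/2,\qquad\|P_Lf_\circ\|\lesssim L^{-\beta}.\tag{2.2}$$

Let $d_j:=b/(2\langle j\omega\rangle)$ for $j\ne0$, and $d_0:=\infty$. Then $d_j\ge b$, and large values of $d_j$ mark the poorly observed frequencies. These frequencies are far apart: by Lemma A.1(a), the set $\{j:d_j\ge d\}$ is $d$-separated for $0<d\le n$. The seminorm
$$[u]_{\kappa,L}^2:=\frac1\kappa\sum_{j:\,d_j<L}\Big(\frac L{d_j}\Big)^{5/4}e^{-|j|/\kappa}|u_j|^2$$
ignores all frequencies with $d_j\ge L$. Up to this seminorm, the size of a function can be read off inside the window.

**Lemma 2.3 (Localisation).** *For $1\le L\le\kappa\wedge n$ and $u\in\mathscr L^2$,*
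$$\|u\|_\kappa\le e^{L/\kappa}\|P_Lu\|_\kappa+C[u]_{\kappa,L}\qquad\text{and}\qquad\|P_Lu\|_\kappa\le e^{L/\kappa}\|u\|_\kappa+C[u]_{\kappa,L}.$$

*Proof of Lemma 2.3.* Let $0<d\le L$, and let $v$ have its spectrum in $\{j:d_j\ge d\}$. In the sum $(P_Lv)_l=\sum_jv_j(P_L)_{l-j}$, only indices with $|j-l|<L/2$ contribute. By separation there are at most $\lceil L/d\rceil$ of them. For each of them, $e^{-|l|/\kappa}$ and $e^{-|j|/\kappa}$ differ by a factor of at most $e^{L/\kappa}$. The Cauchy–Schwarz inequality and $\|P_L\|=1$ give
$$\|P_Lv\|_\kappa\le\lceil L/d\rceil^{1/2}e^{L/\kappa}\|v\|_\kappa.\tag{2.3}$$
If $d=L$, the sum has at most one term, and so we also have
$$\|v\|_\kappa\le e^{L/\kappa}\|P_Lv\|_\kappa.\tag{2.4}$$

Now write $u=v^{(0)}+\sum_{i\ge1}v^{(i)}$. Here $v^{(0)}$ collects the frequencies with $d_j\ge L$, and $v^{(i)}$ those with $2^{-i}L\le d_j<2^{1-i}L$. The sum is finite. By (2.3) and the Cauchy–Schwarz inequality,
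$$\sum_{i\ge1}\big(\|v^{(i)}\|_\kappa+\|P_Lv^{(i)}\|_\kappa\big)\lesssim\sum_{i\ge1}2^{i/2}\|v^{(i)}\|_\kappa\lesssim\Big(\sum_{i\ge1}2^{5i/4}\|v^{(i)}\|_\kappa^2\Big)^{1/2}\lesssim[u]_{\kappa,L}.$$
Apply (2.4), and (2.3) with $d=L$, to $v^{(0)}$. Both claims then follow from the triangle inequality. $\square$

Combining the two lemmas reduces the problem at bandwidth $2\kappa$ to the problem at bandwidth $\kappa$.

**Proposition 2.4 (Halving the bandwidth).** *For every $f\in\mathcal D$ and $1\le L\le\kappa\le n$,*
$$\|h\|_{2\kappa}\le e^{2L/\kappa}\|h\|_\kappa+C\big([h]_{2\kappa,L}+\kappa^{-1/2}L^{-\beta}\big).$$

*Proof of Proposition 2.4.* The functions $P_Lf$ and $P_Lf_\circ$ are nonnegative. By Lemma 2.2,
$$\|P_Lh\|_{2\kappa}\le\|P_Lf\|_{2\kappa}+\|P_Lf_\circ\|_{2\kappa}\le\|P_Lf\|_\kappa+\|P_Lf_\circ\|_\kappa\le\|P_Lh\|_\kappa+2\|P_Lf_\circ\|_\kappa .$$
By (2.2), $\|P_Lf_\circ\|_\kappa\lesssim\kappa^{-1/2}L^{-\beta}$. Now use the first inequality of Lemma 2.3 at $2\kappa$ and the second at $\kappa$, and note that $[h]_{\kappa,L}\le\sqrt2\,[h]_{2\kappa,L}$. $\square$

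At each bandwidth we choose $L$ to balance the last term in Proposition 2.4 against the stochastic error. Put
$$\bar\beta:=\beta\vee s,\qquad k_\star:=\rho_\star^{-1/s},\qquad\kappa_0:=n^{1/(2\bar\beta+2p+2r)}.$$
Define $L(\kappa)>0$ and $\lambda(\kappa)>0$ by
$$\kappa\,\lambda(\kappa)^2=L(\kappa)^{-2\bar\beta}=n^{-1}\kappa^{2p+1/2}L(\kappa)^{2r-1/2}.\tag{2.5}$$
Let $\kappa_m:=2^m\kappa_0$, $L_m:=L(\kappa_m)$ and $\lambda_m:=\lambda(\kappa_m)$. Let $M\ge0$ be the smallest integer with $\kappa_M\ge k_\star$, and set $\Lambda:=\lambda_0+\sum_{m=0}^{M-1}\lambda_m$. Section A.3 verifies that $M=0$ if $\beta\le s$, and that in all cases
$$\kappa_0\le k_\star\le n^{2/3},\qquad1\le L(\kappa)\le L_0=\kappa_0\quad\text{for }\kappa\in[\kappa_0,k_\star],\tag{2.6}$$
$$\max_{\kappa_0\le\kappa\le k_\star}\lambda(\kappa)=k_\star^{-s-1/2},\qquad\Lambda\lesssim\ell_n\,k_\star^{-s-1/2}.\tag{2.7}$$
For $j\neq0$ the weights are
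$$w_j:=\frac{e^{-|j|/\kappa_0}}{\lambda_0\kappa_0}+\sum_{m=0}^{M-1}\frac{e^{-|j|/\kappa_{m+1}}}{\lambda_m\kappa_{m+1}}\Big(\frac{L_m}{d_j}\Big)^{5/4}\mathbb 1\{d_j<L_m\}.\tag{2.8}$$

**Theorem 2.5 (Upper bound for the minimax radius of testing).** *Assume (E) and (N), and let $\alpha\in(0,1)$. There is a constant $\overline A_\alpha\lesssim\alpha^{-1/2}$ such that the test (1.2) with the weights (2.8) satisfies*
$$\mathcal R\big(\Delta_\alpha\mid\mathcal E,\ A\,\ell_n\,b_n^{-r}\rho_\star\big)\le\alpha\qquad\text{for all }A\ge\overline A_\alpha\text{ and }n\ge2 .$$

*Proof of Theorem 2.5.* **Bound for the energy.** Let $f\in\mathcal E$. Apply Proposition 2.4 with $(\kappa_m,L_m)$ for $0\le m<M$. This is allowed by (2.6), and $\bar\beta=\beta$ whenever $M\ge1$. Since $\sum_mL_m/\kappa_m\le2$, the product of the factors $e^{2L_m/\kappa_m}$ is at most $e^4$. With the Cauchy–Schwarz inequality and $h_0=0$ we obtain
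$$\|h\|_{\kappa_M}\lesssim\|h\|_{\kappa_0}+\sum_{m<M}[h]_{\kappa_{m+1},L_m}+\Lambda\le\Lambda^{1/2}\Big(\sum_{j\ne0}w_j|h_j|^2\Big)^{1/2}+\Lambda .$$

The frequencies $|j|>n$ are negligible. Indeed, by (2.5) and (2.6), the quantities in (2.8) satisfy $M\le n$, $\lambda_m\ge1/n$, $L_m/d_j\le n/b$ and $\kappa_M\le2n^{2/3}$. Hence for $|j|>n$,
$$w_j\lesssim b^{-2}n^4\exp(-n^{1/3}/2)\lesssim b^{-2}n^{-1}\le b^{-2}\Lambda .$$
Since $\|h\|\le R$, it follows that $\sum_{j\ne0}w_j|h_j|^2\le Q(h)+Cb^{-2}\Lambda$. Finally $k_\star\le\kappa_M\le2k_\star$, so
$$\|h\|^2\le4e\,\kappa_M\|h\|_{\kappa_M}^2+R^2k_\star^{-2s}\lesssim k_\star\Lambda\big(Q(h)+b^{-2}\Lambda\big)+\rho_\star^2.\tag{2.9}$$

**Bound for the threshold.** Use the triangle inequality in $\ell^2$, then Lemma A.1(c),(b), and then (2.5). This gives
$$\nu\lesssim b^{-2r}\Big(\frac{\kappa_0^{2p+2r}}{n\lambda_0\kappa_0}+\sum_{m<M}\frac{\kappa_m^{2p+1/2}L_m^{2r-1/2}}{n\lambda_m\kappa_m}\Big)=b^{-2r}\Lambda.\tag{2.10}$$

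**Conclusion.** If $Q(h)<2C_\alpha\nu$, then (2.9), (2.10) and (2.7) yield
$$\|h\|^2\lesssim\alpha^{-1}b^{-2r}k_\star\Lambda^2+\rho_\star^2\lesssim\alpha^{-1}b^{-2r}\ell_n^2\rho_\star^2 .$$
For a suitable $\overline A_\alpha$, every $f\in\mathcal E$ with $\|h\|\ge\overline A_\alpha\ell_nb^{-r}\rho_\star$ therefore has $Q(h)\ge2C_\alpha\nu$. Proposition 2.1 completes the proof. $\square$

**Illustration 2.6.** Let the error be uniform on an arc of badly approximable length. Then $p=r=1$ and $\beta_c=1/2$. By Theorem 3.2, all entries of the table are minimax.

| null density | range | radius of testing $\rho_\star^2$ |
|---|---|---|
| bounded away from $0$ and $\infty$ | $s>0$ | $n^{-s/(s+2)}$ |
| cardioid $1-\cos(2\pi x)$ | $s\ge2$ | $n^{-s/(s+2)}$ |
| cardioid $1-\cos(2\pi x)$ | $s<2$ | $n^{-8s/(11s+10)}$ |
| zero of order $\beta$ | $\beta\le s$ | $n^{-s/(s+2)}$ |
| zero of order $\beta$ | $\beta>s\vee\frac12$ | $n^{-4s/(4s+5+3s/\beta)}$ |
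| zero of order $\beta$ | $s<\beta<\frac12$ | $n^{-s(2\beta+1)/((2s+1)(\beta+2))}$ |

As $\beta\to\infty$ the exponent tends to $4s/(4s+5)$. This is the exponent for a non-oscillating error with $|\varphi_j|\sim|j|^{-1}$. A sufficiently flat zero thus removes almost the whole cost of the oscillations.

**Remark 2.7 (No choice of the cut-off gives the gain).** Let $\omega$ be badly approximable, and allow constants to depend on $\inf_nb_n$. Fix a smooth density $\zeta_\circ$ whose support avoids $Z$. Put $\kappa:=n^{1/(2s+2p+2r)}$, $j:=\lceil2\kappa\rceil$ and
$$h:=c\,\kappa^{-s}j^{-1}\big(\zeta_\circ\sin(2\pi j\,\cdot)\big)' .$$
For a small constant $c>0$ we have $f_\circ+h\in\mathcal E$ and $\|h\|^2\sim c^2n^{-s/(s+p+r)}$.

Consider the cut-off weights at any $k\ge1$. If $k\le\kappa$, the rapid decay of the Fourier coefficients of $\zeta_\circ$ gives $Q(h)\lesssim c^2/n\le c^2\nu$. If $k>\kappa$, Lemma A.1(d) gives $Q(h)\lesssim c^2\kappa^{-2s}\lesssim c^2\nu$. So $Q(h)\le\nu$ for all $k$ once $c$ is small. By (2.1), a cut-off test with threshold at least $5\|\varphi\|_\infty\nu$ rejects this alternative with probability at most $1/2$.

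## 3 Lower bound for the radius of testing

Random signs on Fourier coefficients, which suffice for the uniform null, can violate $f\ge0$ near a zero. We therefore work in the space domain. The perturbations live on a tower of arcs $J,J+\omega,J+2\omega,\dots$ that avoids $Z$, and their amplitude varies slowly along the tower. Each building block consists of narrow positive spikes minus a wider bump. This allows the energy to be much larger than the square of the negative part.

**Proposition 3.1 (A family of lower bounds).** *Assume (N). Assume also that $\varphi$ is bounded and satisfies the upper inequality in (E), where $r=0$ is allowed. For $1\le L\le\kappa\le k$ with $L\le n$, put*
$$\sigma^2:=\kappa k^{-2s-1}\ \wedge\ L^{-2\beta}\ \wedge\ n^{-1}\kappa^{2p+1/2}L^{2r-1/2}.$$
*For each $\alpha\in(0,1)$ there is $\underline A_\alpha>0$, independent of $n,L,\kappa,k$, such that*
$$\mathcal R\big(\mathcal E,\ A\,b_n^{s+1/2}\sigma\sqrt{k/\kappa}\big)\ge1-\alpha\qquad\text{for all }A\le\underline A_\alpha .$$

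*Proof of Proposition 3.1.* **Reduction step.** Let $\mathbb P_1$ be a mixture of laws $\mathbb P_f$ with $f\in\mathcal E$ and $\|h\|\ge\rho$. Then (Tsybakov, 2009, Section 2.4)
$$\mathcal R(\mathcal E,\rho)\ge1-\mathrm{TV}(\mathbb P_1,\mathbb P_{f_\circ})\ge1-\sqrt{\chi^2(\mathbb P_1,\mathbb P_{f_\circ})/2}.\tag{3.1}$$
We also need $g_\circ\gtrsim1$. For each $y$, the set of $x$ with $\operatorname{dist}(y-x,Z)<1/(4|Z|\|\varphi\|_\infty)$ has $\varphi$-mass at most $1/2$. Outside this set $f_\circ(y-x)\gtrsim1$ by (N), which gives the claim.

**The building block.** Fix an integer $K>s\vee p$. Let $B$ be the convolution of $K+2$ copies of $\mathbb 1_{[0,1]}$ on $\mathbb R$. Then $B\in C^K$ and $0\le B\le1$, and $B$ is positive exactly on $(0,K+2)$.

Fix a smooth probability density $\zeta$ supported in $[0,1/2]$, so that $\int\zeta^2\ge2$. Put $\theta:=k/\kappa\ge1$, and let $\Pi$ be the $1$-periodic function equal to $\theta\zeta(\theta x)$ on $[0,1)$. For $u\in[0,1)$ define
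$$\psi_u(x):=B(x)\big(\Pi(x-u)-1\big),\qquad x\in\mathbb R .$$
Uniformly in $u$ and $x$,
$$\psi_u\ge-1,\quad\int_0^1\psi_u(x)\,du=0,\quad\int|\psi_u|\le2(K+2),\quad\int\psi_u^2\sim\theta,\quad\int(\psi_u^{(K)})^2\lesssim\theta^{2K+1}.\tag{3.2}$$
For the lower bound on $\int\psi_u^2$, note that $B\gtrsim1$ on $[1,2]$ and $\int_0^1(\Pi-1)^2=\theta\int\zeta^2-1\ge\theta$.

The Fourier transform of $B$ has a zero of order $K+2$ at each nonzero integer; this is the property used by Strang and Fix (1973). Expanding $\Pi-1$ in its Fourier series therefore gives
$$\int x^i\psi_u(x)\,dx=0,\qquad0\le i<K.\tag{3.3}$$

**Definition of the mixture.** Let $H:=\lceil L\rceil\le n$. The points $z-t\omega$, with $z\in Z$ and $0\le t<H$, cut the circle into at most $|Z|H$ arcs. In the middle third of the longest arc, choose an open arc $J$ of length $b/(3|Z|H)$.

The arcs $J+t\omega$, $0\le t<H$, are disjoint, because $\langle t\omega\rangle>b/H$ for $0<t<H$. Their distance from $Z$ is at least $1/(3|Z|H)$. Hence $f_\circ\gtrsim L^{-\beta}$ on their union, which we call the tower.

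Divide $J$ into $N:=\lceil\kappa/L\rceil$ arcs of equal length $(K+2)\delta$, with left endpoints $z_1,\dots,z_N$. Then
$$\delta\sim b/\kappa,\qquad NH\delta\sim b,\qquad\theta/\delta\sim k/b .$$
Fix a smooth function $\eta:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[1/4,3/4]$. Put $\eta_t:=\eta((t+\frac12)/H)$ for $t\in\mathbb Z$, so that $\sum_t\eta_t^2\sim H$. Let $a:=c_0b^s\sigma$, where $c_0>0$ is a small constant. Define
$$h^{i,u}(x):=a\sum_{t=0}^{H-1}\eta_t\,\psi_u\Big(\frac{x-z_i-t\omega}\delta\Big),\qquad h^U:=\sum_{i=1}^Nh^{i,U_i},$$
where each bump is wrapped onto the circle. All bumps live on disjoint open arcs. Take $U_1,\dots,U_N$ independent and uniform on $[0,1)$, and let $\mathbb P_1$ be the resulting mixture of the laws $\mathbb P_{f_\circ+h^U}$.

For small $c_0$, every realisation has the following properties.

(a) *Normalisation.* $\int h^U=0$ by (3.3).

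(b) *Positivity.* On the tower $h^U\ge-a\ge-c_0L^{-\beta}$, and elsewhere $h^U=0$. Thus $f_\circ+h^U\ge0$.

(c) *Separation.* By (3.2), $\|h^U\|^2\sim a^2NH\delta\,\theta\sim c_0^2b^{2s+1}\sigma^2k/\kappa$.

(d) *Smoothness.* In the same way, $\|(h^U)^{(K)}\|^2\lesssim a^2b\,\theta\,(k/b)^{2K}$. Hölder's inequality gives
$$\sum_j|j|^{2s}|h^U_j|^2\lesssim a^2b\,\theta\,(k/b)^{2s}\le c_0^2\sigma^2k^{2s+1}/\kappa\le c_0^2 .$$
Thus $f_\circ+h^U\in\mathcal E$.

**Bound of the $\chi^2$-divergence.** Put $G^{i,u}:=\varphi\circledast h^{i,u}$. By (3.2) and (3.3), $\int G^{i,u}=0$ and $\mathbb E\,G^{i,U_i}=0$. We check the remaining hypothesis of Lemma A.3.

Fix $u_1,\dots,u_N$ and real numbers $c_1,\dots,c_N$, and let $F:=\sum_ic_ih^{i,u_i}$. Write $\nabla F:=F-F(\cdot-\omega)$. Since $\langle j\omega\rangle\le|1-e_j(-\omega)|$ and $g_\circ\gtrsim1$, the upper inequality in (E) gives
$$\int\frac{(\varphi\circledast F)^2}{g_\circ}\lesssim\sum_{j\ne0}|j|^{-2p}\,|(\nabla^rF)_j|^2 .$$

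The function $\nabla^rF$ has the same form as $F$, with $(\eta_t)$ replaced by its $r$-th backward difference. This difference is $O(H^{-r})$ and vanishes unless $0\le t<H+r$. Each point of the circle lies in at most $r+1$ of the corresponding open arcs. By (3.2) and (3.3), Lemma A.2 applies with arc length $(K+2)\delta$. It yields
$$\int\frac{(\varphi\circledast F)^2}{g_\circ}\le\tau^2\sum_ic_i^2,\qquad\tau^2:=Ca^2\delta^{2p+1}H^{1-2r}\lesssim c_0^2\sigma^2\kappa^{-2p-1}L^{1-2r}.$$

Since $N\le2\kappa/L$, the definition of $\sigma$ gives
$$n\tau^2\sqrt N\lesssim c_0^2\,n\sigma^2\kappa^{-2p-1/2}L^{1/2-2r}\le c_0^2 .$$
By Lemma A.3, $\chi^2(\mathbb P_1,\mathbb P_{f_\circ})\le\exp(Cc_0^4)-1$. This is at most $2\alpha^2$ if $c_0=c_0(\alpha)$ is small enough. The claim follows from (c) and (3.1). $\square$

**Theorem 3.2 (Lower bound for the minimax radius of testing).** *Assume (E) and (N), and let $\alpha\in(0,1)$. There is $\underline A_\alpha>0$ such that*
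$$\mathcal R\big(\mathcal E,\ A\,b_n^{s+1/2}\rho_\star\big)\ge1-\alpha\qquad\text{for all }A\le\underline A_\alpha\text{ and }n\ge2 .$$

*Proof of Theorem 3.2.* Let $\kappa$ attain the maximum in (2.7), and take $L=L(\kappa)$ and $k=k_\star$. These values are admissible in Proposition 3.1 by (2.6). By (2.5) and (2.7), the first and third terms defining $\sigma^2$ both equal $L^{-2\bar\beta}$, which is at most $L^{-2\beta}$. Hence $\sigma^2k/\kappa=k_\star^{-2s}=\rho_\star^2$. $\square$

**Remark 3.3 (Least favourable alternatives).** The three lines of (1.3) correspond to three choices of the parameters.

- If $\beta\le s$, then $L=\kappa=k_\star$. The tower is as high as the resolution permits.
- If $\beta>s\vee\beta_c$, then $\kappa=k_\star$, and the zero limits the height to $L=\rho_\star^{-1/\beta}$.
- If $s<\beta<\beta_c$, then $L=\kappa=\kappa_0<k_\star$. The tower is high, and the energy is carried by narrow positive spikes.

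**Remark 3.4 (The oscillations are needed).** Suppose that $\varphi$ is bounded and $|\varphi_j|\sim|j|^{-p}$. Apply Proposition 3.1 with $r=0$, any badly approximable $\omega$, $L=1$ and $\kappa=k=n^{2/(4s+4p+1)}$. This gives the lower bound $n^{-4s/(4s+4p+1)}$, which the cut-off test attains by Proposition 2.1. For such errors, (1.1) is thus sharp for every null satisfying (N).

## 4 Upper and lower bound for the estimation risk

For the uniform null and Sobolev classes, the risk of estimating the quadratic functional below its elbow is the square of the radius of testing (Schluttenhofer and Johannes, 2020a). A zero of the null breaks this relation. Put $\mathrm q^2(f):=\|f-f_\circ\|^2$.

**Proposition 4.1 (The zero does not help in estimation).** *Assume (E) and (N), with $\omega$ badly approximable. For every $\beta\ge0$, and with constants that may also depend on $\inf_nb_n$,*
$$\inf_{\hat{\mathrm q}^2}\ \sup_{f\in\mathcal E}\ \mathbb E_f\big(\hat{\mathrm q}^2-\mathrm q^2(f)\big)^2\sim n^{-\frac{2s}{s+p+r}}\vee n^{-1}.$$

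*Proof of Proposition 4.1.* Put $k:=n^{1/(2s+2p+2r)}$.

**Upper bound.** Use $\widehat Q$ with $w_j=\mathbb 1\{|j|\le k\}$. Its bias is at most $R^2k^{-2s}$ in absolute value. By Lemma A.1(c), $\nu\lesssim k^{2p+2r}/n=k^{-2s}$. Moreover $|\varphi_j|^{-2}\lesssim|j|^{2p+2r}$, so the first term of the first bound in (2.1) is at most a constant times
$$n^{-1}\max_{1\le j\le k}j^{2(p+r-s)}\le n^{-1}\vee k^{-4s}.$$

**Lower bound.** Take $\zeta_\circ$ as in Remark 2.7 and put $v:=t(1-\zeta_\circ)$. Choose the constant $t>0$ so small that $t\zeta_\circ\le f_\circ$ and $\sum_j|j|^{2s}|v_j|^2\le R^2/4$. Then $f^1:=f_\circ+v$ belongs to $\mathcal E$ and satisfies $f^1\ge t$.

Suppose $f\in\mathcal E$ and $\|\varphi\circledast(f-f^1)\|^2\le t/n$. Then $\chi^2(\mathbb P_f,\mathbb P_{f^1})\le e-1$. By the two-point method (Tsybakov, 2009, Theorem 2.2), the minimax risk is at least a constant times $(\mathrm q^2(f)-\mathrm q^2(f^1))^2$. We use this twice, with a small constant $c>0$.

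First, $f=f_\circ+(1-c/\sqrt n)v$ gives a lower bound of order $n^{-1}$.

Second, take $j$ from Lemma A.1(d) with $\kappa=k$, and put $f^\pm:=f^1\pm ck^{-s}\cos(2\pi j\,\cdot)$. Both functions lie in $\mathcal E$, and $\|\varphi\circledast(f^\pm-f^1)\|^2\lesssim c^2/n$. By the parallelogram law,
$$\mathrm q^2(f^+)+\mathrm q^2(f^-)-2\mathrm q^2(f^1)=c^2k^{-2s}.$$
So one of the two signs gives a lower bound of order $k^{-4s}$. $\square$

For $s<\beta\wedge(p+r)$, the hypothesis $\mathrm q^2(f)=0$ can therefore be tested at a scale polynomially finer than the accuracy with which $\mathrm q^2$ can be estimated over $\mathcal E$. For the uniform null and the same $s$, the two scales coincide.

## A Appendix

### A.1 Auxiliary results for the upper bounds

**Lemma A.1 (Small Fourier coefficients).** *Assume (E), and let $1\le L\le\kappa\le n$.*

*(a) If $0<d\le n$, $j\ne l$ and $d_j,d_l\ge d$, then $|j-l|\ge d$.*

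*(b) $\displaystyle\sum_{j:\,d_j<L}(L/d_j)^{5/2}e^{-|j|/\kappa}|\varphi_j|^{-4}\lesssim b^{-4r}\kappa^{4p+1}L^{4r-1}$.*

*(c) $\displaystyle\sum_{0<|j|\le n}e^{-|j|/\kappa}|\varphi_j|^{-4}\lesssim b^{-4r}\kappa^{4p+4r}$.*

*(d) There is an integer $1\le j\le\kappa$ with $|\varphi_j|\lesssim b^{-p}\kappa^{-p-r}$.*

*Proof of Lemma A.1.* (a) We have $\langle(j-l)\omega\rangle\le\langle j\omega\rangle+\langle l\omega\rangle\le b/d$. If $|j-l|<d\le n$, this contradicts the definition of $b$.

(b) Let $0<d\le\kappa$. By (a), an interval of length $\kappa$ contains at most $2\kappa/d$ integers $j$ with $d_j\ge d$. Hence, for each fixed $\gamma>0$,
$$\sum_{j:\,d_j\ge d}|j|^\gamma e^{-|j|/\kappa}\lesssim\kappa^{\gamma+1}/d.\tag{A.1}$$
By (E), $|\varphi_j|^{-4}\lesssim b^{-4r}|j|^{4p}d_j^{4r}$. The indices with $2^{-i}L\le d_j<2^{1-i}L$ therefore contribute at most a constant times
$$b^{-4r}\kappa^{4p+1}L^{4r-1}\,2^{i(7/2-4r)} .$$
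This is summable over $i\ge1$ because $r\ge1$.

(c) The indices with $d_j<\kappa$ are covered by (b) with $L=\kappa$. For $0<|j|\le n$ we have $d_j\le|j|$, and so $|\varphi_j|^{-4}\lesssim b^{-4r}|j|^{4p+4r}$. For the remaining indices, apply (A.1) with $d=\kappa$.

(d) Dirichlet's approximation theorem gives $1\le j\le\kappa$ with $\langle j\omega\rangle\le1/\kappa$. The definition of $b$ forces $j\ge b\kappa$. Now use (E). $\square$

### A.2 Auxiliary results for the lower bound of testing

**Lemma A.2 (Sums of bumps with vanishing moments).** *Let $K$ be an integer with $1/2<p<K$. Let $I_1,\dots,I_m$ be open arcs of length $\delta\le1$ that cover no point more than $r+1$ times. Suppose that $W^l\in\mathscr L^2$ vanishes off $I_l$, satisfies $\int|W^l|\le2\delta$, and is orthogonal on $I_l$ to all algebraic polynomials of degree less than $K$. Then, for real $c_l$, the function $W:=\sum_lc_lW^l$ satisfies*
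$$\sum_{j\ne0}|j|^{-2p}|W_j|^2\lesssim\delta^{2p+1}\sum_lc_l^2 .$$

*Proof of Lemma A.2.* Let $v$ be a trigonometric polynomial of degree at most $T$ with $\|v\|=1$. As in Gallagher's (1967) proof of the large sieve,
$$\sup_{I_l}|v|^2\le\delta^{-1}\int_{I_l}|v|^2+2\int_{I_l}|vv'|,\qquad\text{so that}\qquad\sum_l\sup_{I_l}|v|^2\lesssim\delta^{-1}+T .$$
The same bound holds for $v^{(K)}$, with an extra factor $T^{2K}$. By the vanishing moments and Taylor's formula,
$$\Big|\int W^l\,\overline v\Big|\le2\delta\Big(\sup_{I_l}|v|\ \wedge\ \delta^K\sup_{I_l}|v^{(K)}|\Big).$$
Apply the Cauchy–Schwarz inequality in $l$ and take the supremum over $v$. This gives
$$\sum_{|j|\le T}|W_j|^2\lesssim\delta(1+\delta T)\big(1\wedge(\delta T)^{2K}\big)\sum_lc_l^2 .$$
Splitting the frequencies into dyadic blocks, we obtain
$$\sum_{j\ne0}|j|^{-2p}|W_j|^2\lesssim\delta^{2p+1}\sum_lc_l^2\sum_{T\in\{1,2,4,\dots\}}(\delta T)^{-2p}(1+\delta T)\big(1\wedge(\delta T)^{2K}\big).$$
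The last sum is bounded uniformly in $\delta$, because $1<2p<2K$. $\square$

**Lemma A.3 ($\chi^2$-divergence for non-orthogonal mixtures).** *Let $U_1,\dots,U_N$ be independent. Let $G^{i,u}$ be real functions with $\int G^{i,u}=0$ and $\mathbb E\,G^{i,U_i}=0$, such that $g^U:=g_\circ+\sum_iG^{i,U_i}$ is always a density. Assume that*
$$\int\frac1{g_\circ}\Big(\sum_ic_iG^{i,u_i}\Big)^2\le\tau^2\sum_ic_i^2\qquad\text{for all }u_1,\dots,u_N\text{ and all }c\in\mathbb R^N .$$
*Then the mixture $\mathbb P_1$ of the $n$-fold products of $g^U$ satisfies $\chi^2(\mathbb P_1,\mathbb P_{f_\circ})\le\exp(n^2\tau^4N/2)-1$.*

*Proof of Lemma A.3.* Write $(v,v'):=\int vv'/g_\circ$. Put $V:=g^U-g_\circ$, and let $V'$ be an independent copy. Since $1+(V,V')=\int g^Ug^{U'}/g_\circ\ge0$,
$$1+\chi^2(\mathbb P_1,\mathbb P_{f_\circ})=\mathbb E\big(1+(V,V')\big)^n\le\mathbb E\exp\big(n(V,V')\big).$$

The hypothesis gives $(V',V')\le\tau^2N$. By duality it also gives $\sum_i(G^{i,u_i},V')^2\le\tau^2(V',V')$ for all $u_1,\dots,u_N$. Each $u_i$ can be chosen separately, so
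$$\sum_i\sup_u\,(G^{i,u},V')^2\le\tau^4N .$$
Given $V'$, the variables $(G^{i,U_i},V')$ are independent, centred and bounded, and their sum is $(V,V')$. Hoeffding's lemma bounds the conditional expectation of $\exp(n(V,V'))$ by $\exp(n^2\tau^4N/2)$. $\square$

### A.3 Calculations for (2.6) and (2.7)

Solving (2.5) gives
$$L(\kappa)=\kappa_0\Big(\frac{\kappa_0}\kappa\Big)^{\frac{4p+1}{4\bar\beta+4r-1}},\qquad\lambda(\kappa)^2=\kappa_0^{-2\bar\beta-1}\Big(\frac\kappa{\kappa_0}\Big)^{\frac{(8p-2)(\bar\beta-\beta_c)}{4\bar\beta+4r-1}}.$$
We first show that $k_\star\ge\kappa_0$ and compute the maximum in (2.7).

1. **Case $\beta\le s$.** Here $k_\star=\kappa_0$. Thus $M=0$ and $\lambda_0^2=k_\star^{-2s-1}$.

2. **Case $\beta>s\vee\beta_c$.** Here $n=k_\star^{2s+2p+1/2+(2r-1/2)s/\beta}$. The exponent is smaller than $2\beta+2p+2r$, so $k_\star\ge\kappa_0$. By (2.5), $L(k_\star)=k_\star^{s/\beta}$ and $\lambda(k_\star)^2=k_\star^{-2s-1}$. The function $\lambda$ is increasing, so the maximum is attained at $k_\star$.

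3. **Case $s<\beta\le\beta_c$.** Here $k_\star=\kappa_0^{(2\beta+1)/(2s+1)}\ge\kappa_0$, so $\lambda_0^2=k_\star^{-2s-1}$. The function $\lambda$ is non-increasing, so the maximum is attained at $\kappa_0$.

For $\kappa\in[\kappa_0,k_\star]$ it follows that $L(\kappa)^{-2\bar\beta}=\kappa\lambda(\kappa)^2\le k_\star^{-2s}\le1$. Hence $1\le L(\kappa)\le\kappa_0$. Evaluating (2.5) at $k_\star$ now gives $k_\star^{2p+1/2}\le n$, and therefore $k_\star\le n^{2/3}$.

Finally, every term of $\Lambda$ is at most $k_\star^{-s-1/2}$. If $M\ge1$, the sequence $(\lambda_m)$ is geometric, and its ratio does not depend on $n$. The ratio equals $1$ only in the critical case, where we use $M\lesssim\log n$. This proves $\Lambda\lesssim\ell_nk_\star^{-s-1/2}$.

## References

S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *The Annals of Statistics*, 47(4):1893–1927, 2019.

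D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *The Annals of Statistics*, 49(2):615–649, 2021.

C. Butucea. Goodness-of-fit testing and quadratic functional estimation from indirect observations. *The Annals of Statistics*, 35(5):1907–1930, 2007.

A. Delaigle and A. Meister. Nonparametric function estimation under Fourier-oscillating noise. *Statistica Sinica*, 21:1065–1092, 2011.

D. L. Donoho, I. M. Johnstone, J. C. Hoch and A. S. Stern. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B*, 54(1):41–81, 1992.

P. X. Gallagher. The large sieve. *Mathematika*, 14:14–20, 1967.

P. Groeneboom and G. Jongbloed. Density estimation in the uniform deconvolution model. *Statistica Neerlandica*, 57(1):136–157, 2003.

Y. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Mathematical Methods of Statistics*, 2, 1993.

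I. M. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *The Annals of Statistics*, 32(5):1781–1804, 2004.

C. Lacour and T. M. Pham Ngoc. Goodness-of-fit test for noisy directional data. *Bernoulli*, 20(4):2131–2168, 2014.

H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

S. Schluttenhofer and J. Johannes. Minimax testing and quadratic functional estimation for circular convolution. arXiv:2004.12714, 2020a.

S. Schluttenhofer and J. Johannes. Adaptive minimax testing for circular convolution. arXiv:2007.06388, 2020b.

G. Strang and G. Fix. A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*. Edizioni Cremonese, 1973.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Wei and M. J. Wainwright. The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. *IEEE Transactions on Information Theory*, 66(8), 2020. arXiv:1712.00711.
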